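# Message Batching in Multi-hop Sensor Networks—The Price of Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract** We study message batching in a tree of sensor nodes that use low-power listening, with identical links and no collisions. The cost is the total message delay plus $\alpha$ times the total preamble time. We construct a distributed policy, based on both time and queue length, in which a node needs only its depth and a common clock. Let $\beta$ be the smaller of $\alpha$ and a bound on the peak-to-mean ratio of the traffic. Under Poisson polling, with its one parameter chosen from $\beta$, the policy is within a factor $O(\log\beta/\log\log\beta)$ of centralized control, up to an additive constant independent of the traffic. The factor does not depend on the tree, and it is an absolute constant for Poisson traffic of unknown rates. We prove a matching lower bound for all policies in which a node learns about other nodes only through the sinkward transmissions it takes part in. Finally, for Poisson traffic and polling in steady state, the worst-case loss is $\Theta(\sqrt{\log\alpha})$ when there is no common clock and information flows only toward the sink.

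**Keywords** Wireless sensor network · Batching · Distributed control · Competitive analysis · Queueing systems

## 1 Introduction

Nodes in a Wireless Sensor Network (WSN) save energy by keeping their radios off. Under Low-Power Listening (LPL), a receiver polls the channel occasionally, and a sender must emit a preamble until a poll occurs. One preamble can serve any number of messages, so holding messages back trades delay for energy. Ning and Cassandras (2010) analyzed this trade-off for a single link controlled by a timer. They found the optimal timer for Poisson processes and used perturbation analysis to tune it when the traffic is unknown. They left two problems open: batching in multi-hop networks, and finding a good hybrid policy that uses both time and queue length.

The main obstacle in a network is information. Whether a node should send depends on whether its messages could share later hops with messages now waiting elsewhere. Reporting the state of a buffer, however, costs the same preamble as emptying it. How much must a network lose because its nodes cannot see one another? Does the loss grow with the size of the network, and what feature of the traffic causes it?

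The closest earlier results come from competitive analysis. The single-link problem corresponds to TCP acknowledgment (Dooly et al. 2001). On a tree of height $h$ and total link cost $w$, Khanna et al. (2002) gave a distributed $O(h\log w)$-competitive algorithm. Brito et al. (2012) obtained tight bounds in an asynchronous model. In slotted time with cost $\alpha$ per transmission, Pignolet et al. (2010) proved the ratio $O(\min\{h,\alpha\})$ and showed that it is optimal for the restricted class of *oblivious* algorithms. Becchetti et al. (2009) treated hard deadlines, with and without synchronized clocks. A separate line of work assumes a central controller and instantaneous transmissions (Bienkowski et al. 2020). There, Ahmadian et al. (2026) obtained the ratio $2h$, and Mari et al. (2024) obtained a constant ratio to the off-line optimum for Poisson traffic of known rates.

Our contributions are threefold. First, we give a distributed hybrid policy for every tree with identical LPL links. It uses a common clock but estimates no traffic statistics. For Poisson polling, and for a wider class of polling processes, its ratio on arbitrary traffic is $O(\log\alpha/\log\log\alpha)$. The same proof applies in slotted time, where it improves the height-independent bound $O(\alpha)$ exponentially. If the peak-to-mean ratio of the traffic is at most $\gamma$, then in the long run $\alpha$ may be replaced by $\min\{\alpha,\gamma\}$. Second, we prove that these bounds have the optimal order among all distributed policies, even randomized ones that know the tree and the traffic law, provided a node cannot wake its children. The loss is therefore governed by burstiness and not by network size. Third, we show that synchronization is needed for a constant ratio. Without a common clock or feedback, the optimal steady-state ratio for Poisson traffic is $\Theta(\sqrt{\log\alpha})$.

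Several ingredients are borrowed. Nested periodic timetables go back to Roundy (1985) and are used for aggregation by Becchetti et al. (2009) and Mari et al. (2024). In those works the period comes from a given deadline or from known rates. Here messages find their own period through a credit rule, which resembles rent-or-buy rules and the cost sharing of Moulin and Shenker (2001). Our lower bound for distributed policies uses the familiar device of geometrically separated time scales.

Section 2 sets up the model. Section 3 presents the policy and bounds its cost, and Section 4 proves the matching lower bound. Section 5 treats networks without a common clock, and Section 6 concludes.

## 2 Problem description and discrete event model

### 2.1 LPL and message batching in a tree

The network is a tree rooted at a sink, with $n$ other nodes and height $h$. Node $v$ has depth $d_v$, and *link $v$* joins it to its parent. The subtree of $v$ includes $v$.

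Message $j$ arrives at time $A_j\ge0$ at a node $u_j$ other than the sink, and we write $d_j=d_{u_j}$. Let $N_u$ be the number of messages generated at $u$, and let $H$ be the last arrival time (zero if there is none). The traffic may be deterministic or random. We assume that $E[N_u]$ and $\bar H=E[H]$ are finite.

Each node polls at the epochs of a point process. If the parent of $v$ polls while the preamble of $v$ is on, a *transmission* occurs on link $v$, and $v$ may hand over any of the messages it held just before the poll. One poll can serve several children. We ignore collisions and, as in Ning and Cassandras (2010), the cost of polling and of the payload.

A *policy* $\pi$ chooses the preambles and handovers and must deliver every message to the sink. Let $D(\pi)$ be the expected total delay, and let $P(\pi)$ be the expected total preamble time of all nodes. The objective is

$$J(\pi)=D(\pi)+\alpha P(\pi),\qquad \alpha\ge2. \tag{1}$$

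This is the objective of Ning and Cassandras (2010), summed over messages.

### 2.2 Discrete event model

Let $(\mathcal F_t)$ be a filtration that records the arrivals, the polls and any random seeds. It may contain more, such as a hidden traffic state or even all future arrivals. Preambles must be predictable and handovers adapted, so a general policy is centralized. We assume:

- **(A1)** At any finite stopping time, the conditional mean time until a given node next polls is at most $1$.
- **(A2)** Each polling process has an $\mathcal F_t$-intensity of at most $\kappa$, where $\kappa\ge1$.

*Poisson polling* means independent Poisson processes with $\mathcal F_t$-intensity $1$, independent of the traffic and the seeds. It has $\kappa=1$. Renewal polling with Gamma intervals of mean $1$ and shape $a\ge1$ satisfies both assumptions with $\kappa=a$.

Let $M_v$ be the number of transmissions on link $v$, and let $m_v=E[M_v]$.

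**Lemma 1** *Every policy $\pi$ satisfies*

$$\sum_v m_v\le\kappa P(\pi),\qquad E\sum_j d_j\le\kappa D(\pi).$$

*Proof* By (A2), the expected number of polls of a node in a predictable set of times is at most $\kappa$ times the expected length of the set. Apply this to the parent of $v$ and the times when the preamble of $v$ is on. Summing over $v$ gives the first inequality. For the second, use the left-open interval that message $j$ spends at $v$. It contains at least one poll of the parent. Sum over all messages and the nodes on their routes. □

### 2.3 Distributed policies and burstiness

A policy is *distributed* if the action of each node $v$ is determined by:

1. the time, and its own past arrivals and polls;
2. a random seed, independent of traffic and polls, which all nodes may share;
3. the record of arrivals, polls and transmissions in the whole network up to the latest transmission in which $v$ took part.

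This allows unlimited information to be exchanged in both directions during a handshake. It does not allow a parent to wake a silent child.

The traffic has *burstiness at most $\gamma$*, where $\gamma\ge1$, if $\bar H>0$, no two messages arrive simultaneously, and the arrivals at each node $u$ have an $\mathcal F_t$-intensity of at most

$$\gamma\,E[N_u]/\bar H. \tag{2}$$

Suppose the filtration does not anticipate arrivals. Then independent Poisson sources on a fixed time interval have burstiness at most $1$. Stationary on-off Markov modulated Poisson sources with duty cycle $p$ have burstiness at most $1/p$, however their on-periods are correlated. We write $\gamma=\infty$ for unrestricted traffic.

Under Poisson polling, define the *price of distributed control* $\rho(\alpha,\gamma)$ as the infimum of the numbers $\rho$ with the following property. On every tree there are a distributed policy $\pi'$ and a constant $C$ such that

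$$J(\pi')\le\rho J(\pi)+C$$

for all traffic of burstiness at most $\gamma$ and all policies $\pi$.

*Remark 1* A fixed timer can lose a polynomial factor even on one link with Poisson polling. Let $\lceil\alpha\rceil$ messages arrive together, followed by $\lceil\alpha^{1/3}\rceil$ messages at intervals of $\alpha^{1/3}+1$. Sending each of the two groups when it is complete costs $O(\alpha)$. A timer $W\ge\alpha^{1/3}$ incurs delay at least $\alpha^{4/3}$ on the first group. A shorter timer transmits in each later interval with probability at least $1-1/e$, so it also costs $\Omega(\alpha^{4/3})$.

## 3 On-line control with a hybrid policy

### 3.1 The policy

Fix an integer $B\ge2$. A *train* is a pair $(i,T)$, where the integer $i\ge0$ is its *class* and $T$ is a multiple of $B^i$. The train is *due* at node $v$ at time $T-2d_v$. Define

$$s_j=A_j+2d_j,\qquad T_i(j)=B^i\lceil s_j/B^i\rceil .$$

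Each message has a class and a credit. On entering class $i$, message $j$ joins train $(i,T_i(j))$ and receives credit $B^{i+1}$. The policy $\pi_B$ works as follows.

1. A new message enters class $0$ and waits at its source.
2. When a train of class $i$ is due at $v$, the node *examines* the messages of that train waiting there. Trains due at the same instant are examined in increasing order of class.
   - (a) If the total credit of these messages is at least $\alpha$, they *pay* $\alpha$, in proportion to their credits, and depart.
   - (b) Otherwise they *forfeit* their credits, enter class $i+1$, and continue to wait at $v$.
3. Departing messages keep the preamble on until the next poll of the parent and are then handed over. If they reach a node before their train is due there, they wait. Otherwise they are *late* and are forwarded at once, without examination.

Since $T_{i+1}(j)\ge T_i(j)\ge s_j$, a message never waits for a due time that has passed. A node needs only its depth, the time, and the size and total credit of each train it holds. The policy is thus distributed. It is also hybrid: messages that have just entered class $i$ depart at the due time if they number at least $\alpha/B^{i+1}$.

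An examination removes at most $\alpha$ credit in total, and every payment is followed by at least one hop. Hence a message at $v$ with credit at least $\alpha d_v$ never forfeits again. All messages are therefore delivered, and only the classes $0,\dots,I-1$ occur, where $I=\lceil\log_B(\alpha h)\rceil$.

We call credit removed from a message, whether paid or forfeited, a *charge*. Let $y_j$ be the total charge to message $j$, and let $Y=\sum_jy_j$.

**Lemma 2** $J(\pi_B)\le3E[Y]+3E\sum_jd_j$.

*Proof* Condition on the history up to a payment. Suppose the departing batch makes $K$ hops, of durations $X_1,\dots,X_K$, before it waits again or reaches the sink. It is late after each of the first $K-1$ hops, so $X_1+\dots+X_K\ge2(K-1)$. The event $\{K\ge r\}$ is known when hop $r$ starts. By (A1),

$$2(E[K]-1)\le E[X_1+\dots+X_K]\le E[K]. \tag{3}$$

Thus $E[K]\le2$, and each payment causes expected preamble time at most $2$. This gives $\alpha P(\pi_B)\le2E[Y]$.

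Let the last examination of message $j$ take place at node $v$ in class $i$. If $i\ge1$, the entire credit $B^i$ of class $i-1$ has been charged, so $B^i\le y_j$. For every $i\ge0$, the time of this examination therefore satisfies

$$T_i(j)-2d_v\le A_j+2d_j+B^i-2\le A_j+2d_j+y_j .$$

Afterwards the message only makes hops. By (A1), all its hops together take expected time at most $d_j$. Hence $D(\pi_B)\le E[Y]+3E\sum_jd_j$. □

### 3.2 Comparison with an arbitrary policy

Fix a policy $\pi$ of finite cost, run on the same traffic. We may assume that it hands over the whole buffer at every transmission. Indeed, if we keep its preambles and make this change, induction along each route shows that no message reaches any node later.

From now on $M_v$ and $m_v$ refer to $\pi$. Let $D_j$ be the delay of message $j$ under $\pi$, and define

$$\tau_u=\frac{E\sum_{j:u_j=u}D_j}{E[N_u]},\qquad \ell_j=\max\{D_j,\ \tau_{u_j},\ 2d_j\},$$

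with $\tau_u=0$ if $E[N_u]=0$. By Lemma 1,

$$E\sum_j\ell_j\le(2+2\kappa)D(\pi)\le4\kappa D(\pi).$$

A charge to message $j$ in class $i$ is *low* if $B^i<\ell_j$. The credits of these classes sum to at most $2B\ell_j$, so the total $Y_{\rm low}$ of low charges satisfies

$$E[Y_{\rm low}]\le8\kappa B\,D(\pi). \tag{4}$$

Let $Z_{i,v}$ be the total of the charges in class $i$ at node $v$ that are not low.

**Lemma 3** *On every sample path, $Z_{i,v}\le3\alpha M_v$.*

*Proof* Group the messages according to the transmission in which $\pi$ delivers them to the sink. Messages that share a transmission under $\pi$ stay together afterwards. Hence at most $M_v$ groups contain a message from the subtree of $v$.

Consider one such group, delivered at time $t$. If its member $j$ contributes to $Z_{i,v}$, then

$$|s_j-t|=|2d_j-D_j|\le\ell_j\le B^i.$$

This leaves at most three possible values of $T_i(j)$. So at most $3M_v$ trains contribute to $Z_{i,v}$. Each is examined once at $v$, with total charge at most $\alpha$. □

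The next lemma shows that, when burstiness is bounded, few messages come from sources that $\pi$ serves much faster than its mean transmission interval.

**Lemma 4** *Let the burstiness be at most $\gamma<\infty$, and let $m_v>0$. Let $U$ be the set of nodes $u$ in the subtree of $v$ with $\tau_u<\bar H/(4\gamma m_v)$. Then $\sum_{u\in U}E[N_u]\le2m_v$.*

*Proof* Put $N=\sum_{u\in U}E[N_u]$ and assume $N>0$. Let $Q(t)$ count the messages generated in $U$ by time $t$ that have not yet crossed link $v$ under $\pi$. Let $c_q$ be the expected number of arrivals in $U$ that find $Q(t-)=q$.

For a fixed $q$, each such arrival is followed by a transmission on link $v$ before the next such arrival, if there is one. The last is also followed by a transmission. Hence $c_q\le m_v$, while $\sum_qc_q=N$.

The function $x\mapsto c_{\lfloor x\rfloor}$ on $[0,\infty)$ has integral $N$ and is bounded by $m_v$. Its first moment is therefore at least $N^2/(2m_v)$, which gives

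$$\sum_q q\,c_q\ge\frac N2\Big(\frac N{m_v}-1\Big). \tag{5}$$

By Eq. 2, for $q\ge1$ the expected time that $Q$ spends at level $q$ is at least $c_q\bar H/(\gamma N)$. Consequently,

$$\frac{N\bar H}{4\gamma m_v}\ge\sum_{u\in U}\tau_uE[N_u]\ge E\int_0^\infty Q(t)\,dt\ge\frac{\bar H}{2\gamma}\Big(\frac N{m_v}-1\Big).$$

Rearranging gives $N\le2m_v$. □

**Theorem 1** *Assume (A1) and (A2). For every tree, every integer $B\ge2$ and every policy $\pi$:*

*(a) For arbitrary traffic,*

$$J(\pi_B)\le\kappa\Big[74B\,D(\pi)+27\lceil\log_B\alpha\rceil\,\alpha P(\pi)\Big].$$

*(b) For traffic of burstiness at most $\gamma<\infty$,*

$$J(\pi_B)\le\kappa\Big[(24B+3)D(\pi)+\big(30+9\lceil\log_B4\gamma\rceil\big)\alpha P(\pi)\Big]+6\alpha nI .$$

*Proof* (a) Call an examination in class $i$ at node $v$ *high* if $B^i\ge\alpha d_v$, and use the same word for its charges.

Consider the first high examination of a message, say in class $i$ at $v$. Since $\alpha\ge2$, we have $i\ge1$. The message has therefore already been charged its entire credit $B^i$ of class $i-1$, in examinations that were not high. From now on it pays at most $d_v$ times. It forfeits at most once, because its next credit exceeds $\alpha d_v$. Its remaining charges thus total at most

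$$\alpha(d_v+1)\le2B^i.$$

It follows that $Y$ is at most three times the total of the charges that are not high.

A charge at $v$ that is neither low nor high has $2d_v\le B^i<\alpha d_v$. At most $\lceil\log_B\alpha\rceil$ classes satisfy this. By Eq. 4 and Lemmas 1 and 3,

$$E[Y]\le3\big[8\kappa B\,D(\pi)+3\kappa\lceil\log_B\alpha\rceil\,\alpha P(\pi)\big].$$

Lemmas 1 and 2 now give (a), since $72B+3\le74B$.

(b) If $m_v=0$, then almost surely no message visits $v$. Otherwise put $p_v=\bar H/m_v$ and divide the classes into three ranges.

*Case 1: $B^i<p_v/(4\gamma)$.* A message contributing to $Z_{i,v}$ has $\tau_{u_j}\le B^i$, so it comes from the set $U$ of Lemma 4. A message is charged at most $4\alpha$ at one node. To see this, note that its first and last examinations there cost at most $\alpha$ each. The examinations in between forfeit full credits, which are distinct powers of $B$ below $\alpha$ and sum to at most $2\alpha$. These classes therefore contribute at most $8\alpha m_v$ in expectation.

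*Case 2: $p_v/(4\gamma)\le B^i<p_v$.* There are at most $\lceil\log_B4\gamma\rceil$ such classes. By Lemma 3, each contributes at most $3\alpha m_v$ in expectation.

*Case 3: $B^i\ge p_v$.* A message contributing to $Z_{i,v}$ has $2d_j\le B^i$, so $0<s_j\le H+B^i$. At most $H/B^i+2$ trains of class $i$ contain such messages. Summing over $i<I$, the expected contribution is at most

$$\alpha(2\bar H/p_v+2I)=2\alpha m_v+2\alpha I .$$

Sum the three cases over $v$, and use Eq. 4 and Lemma 1:

$$E[Y]\le8\kappa B\,D(\pi)+\kappa\big(10+3\lceil\log_B4\gamma\rceil\big)\alpha P(\pi)+2\alpha nI .$$

Lemmas 1 and 2 give (b). □

For fixed $\kappa$, the single policy $\pi_2$ thus has long-run ratio $O(1+\log\min\{\alpha,\gamma\})$ without knowing $\gamma$. For Poisson traffic and polling, its long-run cost is at most $51$ times that of any centralized policy that does not anticipate arrivals, on every tree and for all rates. In part (a), the competing policy may know all the traffic in advance.

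*Remark 2* Suppose time is slotted, each hop takes one slot, and each transmission costs $\alpha$. Let $P$ count transmissions. Then Lemmas 1 and 2 hold with $\kappa=1$, and no batch is ever late. Lemma 3 and the proof of part (a) are unchanged. Taking $B$ of order $\sqrt{\log\alpha}$ gives the ratio $O(\log\alpha/\log\log\alpha)$ against the off-line optimum. This is consistent with the lower bound of Pignolet et al. (2010), because $\pi_B$ is not oblivious.

*Remark 3* The clocks need not agree exactly. Node $v$ uses the time $t$ and its depth only through $t+2d_v$. Replace this by $t+o_v$, where $o_{\rm sink}=0$ and $o_v$ exceeds the value at the parent by an amount in $[2,4]$. The proof then holds with other constants. With a nominal increment of $3$, neighboring clocks may therefore differ by a fixed offset of up to one time unit.

## 4 A lower bound for distributed control

The lower bound uses on-off sources on widely separated time scales. A source cannot tell a pause from the end of its activity. It must either transmit too often or miss the moment when the other sources could share a route with it.

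**Theorem 2** *Assume Poisson polling. Let $k\ge3$ be an integer with $\min\{\alpha,\gamma\}\ge2(2k^3)^k$. There is a tree with $2k$ links and, for every integer $R\ge1$, a traffic law of burstiness at most $\gamma$ such that:*

*(a) some centralized policy that observes only past arrivals and polls has $J\le8k\alpha R$;*

*(b) every distributed policy, even one designed for this law, has $J\ge k(k-1)\alpha R/2$.*

*Proof* A path of $k$ links, the *trunk*, joins the sink to a hub. Leaves $1,\dots,k$ are children of the hub. Put

$$G=2k^3,\qquad b_i=G^{i-1}\ \ (1\le i\le k),\qquad \Delta_i=\frac{\alpha}{k^2G^{i-1}}\ \ (0\le i\le k).$$

Then

$$b_i\Delta_i=\alpha/k^2,\qquad b_i\Delta_{i-1}/2=k\alpha. \tag{6}$$

A *burst* at leaf $i$ is a Poisson stream of rate $b_i/\Delta_i$, stopped at its $b_i$th message. Its mean length is $\Delta_i$.

The traffic consists of $R$ independent rounds, each with phases $1,\dots,k$. Phase $i$ starts with a burst at leaf $i$. For $i<k$, a coin is tossed at the end of each burst. With probability $1/k$ the phase ends and the next starts immediately. Otherwise there is a pause of length $\Delta_i$, followed by another burst at leaf $i$. Phase $k$ has just one burst, and the round ends with a pause of length $\Delta_0$.

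Within a round, let $t_0$ be its start and $t_i$ the end of phase $i$. Phase $i$ has mean length at most $2k\Delta_i$, so

$$E[t_k-t_i]\le\frac{2k\Delta_i}{G-1}\le\frac{\Delta_i}4,\qquad 0\le i\le k. \tag{7}$$

In particular, $\bar H\le2R\Delta_0$. Leaf $i$ generates at least $Rb_i$ messages, with intensity at most $b_i/\Delta_i$. Since $2\Delta_0/\Delta_i\le2G^k\le\gamma$, Eq. 2 holds.

(a) The controller recognizes $t_k$ by counting arrivals at leaf $k$. It then starts the preambles of all leaves and forwards the messages of the round to the sink without further waiting. The expected preamble cost is at most $2k\alpha$ per round.

A round has at most $2kb_k$ messages in expectation. Their hops add expected delay at most $2k(k+1)b_k\le k\alpha$.

Let $C_i$ be the number of bursts in phase $i$. Then $E[C_i]\le k$ and $E[C_i^2]\le2k^2$. Given $C_i$, the phase has mean length at most $2C_i\Delta_i$, and the later phases are independent of $C_i$. By Eqs. 6 and 7, the messages of phase $i$ accumulate expected delay at most

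$$b_i\big(4k^2\Delta_i+k\Delta_i/4\big)\le5\alpha$$

before $t_k$. The total is at most $8k\alpha$ per round.

(b) Fix a distributed policy, a round, and $1\le i<k$. The *window* of a burst at leaf $i$ runs from its start until $\Delta_i$ after its end, and is open on the left. These windows are disjoint and lie within the round. Let $z_i$ be the first time a message of the last burst of phase $i$ reaches the sink. Define three events:

- $F_i$: leaf $i$ transmits in the window of its last burst;
- $F_i'$: $z_i>t_i+\Delta_{i-1}/2$;
- $F_i''$: $t_k>t_i+\Delta_i/2$.

Call $i$ *good* if none of them occurs. We bound three separate parts of the cost. By Lemma 1, we may count $\alpha$ for each transmission.

*Leaf transmissions.* Consider a burst at leaf $i$ that ends at time $\sigma$. Whichever way its coin falls, the leaf has no arrival in $(\sigma,\sigma+\Delta_i]$. Until it transmits in this interval, it learns of no arrival after $\sigma$ anywhere in the network. Whether it transmits in the window is therefore determined by the seed, the polling processes, and the arrivals up to $\sigma$. Given that the burst occurs, these are independent of its coin. Summing over bursts,

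$$\Pr(F_i)=\frac1k\,E[\text{number of windows of this round in which leaf } i \text{ transmits}].$$

The transmissions of leaf $i$ in the round thus cost at least $k\alpha\Pr(F_i)$.

*Delay.* On $F_i'$, all $b_i$ messages of the last burst have delay greater than $\Delta_{i-1}/2$. By Eq. 6, this costs at least $k\alpha\Pr(F_i')$.

*Trunk transmissions.* If $i$ is good, some message crosses all $k$ trunk links during $(t_i+\Delta_i,z_i]$. This interval lies within the round. If $i<i'$ are both good, then

$$z_{i'}\le t_k+\Delta_i/2\le t_i+\Delta_i ,$$

so their intervals are disjoint. The trunk therefore costs at least $k\alpha\sum_{i<k}\Pr(i\text{ is good})$ in the round.

By Eq. 7 and Markov's inequality, $\Pr(F_i'')\le1/2$. Hence

$$\Pr(F_i)+\Pr(F_i')+\Pr(i\text{ is good})\ge1/2 .$$

Summing the three costs over $i<k$ and over the rounds proves (b). □

Together, Theorems 1 and 2 determine the price of distributed control.

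**Theorem 3** *Assume Poisson polling and let $\beta=\min\{\alpha,\gamma\}$, where $\gamma=\infty$ is allowed. As $\beta\to\infty$,*

$$\rho(\alpha,\gamma)=\Theta\!\left(\frac{\log\beta}{\log\log\beta}\right),$$

*with absolute constants.*

*Proof* For the upper bound, take $B=\max\{2,\lceil\sqrt{\log\beta}\rceil\}$. Apply Theorem 1(a) if $\alpha\le\gamma$, and Theorem 1(b) otherwise.

For the lower bound, take the largest $k$ with $2(2k^3)^k\le\beta$, so that $k=\Theta(\log\beta/\log\log\beta)$. Letting $R\to\infty$ in Theorem 2 removes the additive constant and gives $\rho(\alpha,\gamma)\ge(k-1)/16$. □

## 5 Poisson processes without a common clock

We now ask whether a constant ratio for Poisson traffic is possible without synchronization. Let the arrivals be independent Poisson processes of rates $\lambda_u$ on the whole time axis, with Poisson polling.

A policy is *stationary* if it anticipates neither arrivals nor polls, and its run is jointly stationary with them. Its cost rate $\bar J$ is the mean number of messages in the network plus $\alpha$ times the mean number of active preambles. When this is finite, Little's law gives

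$$\bar J=\sum_u\lambda_u\tau_u+\alpha\sum_v\nu_v . \tag{8}$$

Here $\tau_u\ge d_u$ is the mean delay of messages from a source $u$, and $\nu_v$ is the transmission rate on link $v$.

A stationary policy is *unsynchronized* if the nodes have independent private seeds and the actions of each node $v$ are determined by the arrivals, polls and seeds in its subtree, together with the polls of its parent. Such a policy may know the tree and all rates. It may also use perfect local clocks and pass any information toward the sink. An example is the timer of Ning and Cassandras (2010), run in steady state at every node. A common timetable is stationary after a common random shift, but in general it is not unsynchronized.

Let $U$ be a set of sources in the subtree of $v$, with total rate $\lambda_U>0$. Let $Q$ count their messages that have not yet crossed link $v$. A transmission on that link separates any two arrivals in $U$ that find $Q=q$. Since Poisson arrivals see time averages,

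$$\Pr(Q=q)\le\nu_v/\lambda_U . \tag{9}$$

The argument for Eq. 5 then yields

$$\sum_{u\in U}\lambda_u\tau_u\ge E[Q]\ge\frac12\Big(\frac{\lambda_U}{\nu_v}-1\Big). \tag{10}$$

**Theorem 4** *Assume Poisson traffic and Poisson polling.*

*(a) For every tree, all rates and every stationary policy $\pi$, there is an unsynchronized policy with cost rate at most $30\sqrt{\log_2\alpha}\,\bar J(\pi)$.*

*(b) Let $L=\lfloor\log_2\alpha\rfloor\ge4$. There are a tree, rates and a stationary policy $\pi$ such that every unsynchronized policy has cost rate at least $\sqrt L\,\bar J(\pi)/4500$.*

*Proof* (a) Assume $\bar J(\pi)<\infty$, let $\tau_u$ and $\nu_v$ refer to $\pi$, and put $\psi=\sqrt{\log_2\alpha}\ge1$. Let $\Lambda_v$ be the total rate in the subtree of $v$, and discard nodes with $\Lambda_v=0$.

Give node $v$ the *level* $\lfloor\log_2\Lambda_v\rfloor$. At most one child of a node has the same level as that node. The nodes other than the sink therefore split into maximal paths of constant level, which we call *segments*. A message visits segments in strictly increasing order of level.

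Let $p(u,l)$ be the largest number of the form $2^r$, $r\in\mathbb Z$, not exceeding $\min\{\tau_u/\psi,\ \alpha2^{-l}\}$. The node of each segment farthest from the sink draws a phase $\phi$, uniform modulo the largest period used in that segment. The other nodes of the segment use the same phase. Trains of period $p$ are due at a node $v$ of the segment at the times $\phi-2d_v+p\mathbb Z$.

Suppose a message from $u$ is generated in, or enters, a segment of level $l$. If $2^l\tau_u<1$, it is forwarded through the segment without waiting. Otherwise it takes the next train of period $p(u,l)$ and stays with it until it leaves the segment. There are no credits: waiting messages depart when due, and late messages are forwarded at once. Each trajectory depends only on the message's source and arrival time, the polls and the phases. The policy is therefore well defined, stationary and unsynchronized.

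As in Lemma 2, a message from $u$ has mean delay at most $3d_u$ plus the sum of its periods. At most $\log_2(\alpha\psi)+1$ levels satisfy $1\le2^l\tau_u<\alpha\psi$. The periods at higher levels are bounded by a geometric series with sum at most $2\tau_u/\psi$. The mean delay is thus at most

$$3d_u+\big(\log_2(\alpha\psi)+3\big)\tau_u/\psi\le(3+5\psi)\tau_u . \tag{11}$$

Now fix a node $v$ of level $l$, and consider three kinds of sources in its subtree.

- Sources with $2^l\tau_u<1$ have $\sum\lambda_u\tau_u\le\Lambda_v2^{-l}<2$. By Eq. 10, their total rate is at most $5\nu_v$.
- Sources with $\tau_u<1/(4\nu_v)$ have total rate at most $2\nu_v$, again by Eq. 10.
- All other sources use periods of at least $\frac12\min\{1/(4\psi\nu_v),\ \alpha/\Lambda_v\}$. Their sets of due times are nested, so the union has rate at most $8\psi\nu_v+2\Lambda_v/\alpha$.

Departures from $v$, other than those of late messages, thus have rate at most $15\psi\nu_v+2\Lambda_v/\alpha$. By Eq. 3, each causes mean preamble time at most $2$, including the late hops that follow it. Since $\sum_v\Lambda_v=\sum_u\lambda_ud_u\le\sum_u\lambda_u\tau_u$, the preamble cost rate is at most

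$$30\psi\alpha\sum_v\nu_v+4\sum_u\lambda_u\tau_u .$$

Together with Eqs. 8 and 11, this proves (a).

(b) We build a binary tree out of paths. One path of *rank* $L$ is attached to the sink. For $l>1$, two paths of rank $l-1$ are attached to the far end of each path of rank $l$. A path $e$ of rank $l$ has $2^l$ links and weight $w_e=2^{l-L}$. The weights sum to $L$, there are $L2^L$ links, and $h<2^{L+1}$.

The leaves share the total arrival rate $\Lambda=\alpha L2^{-L}$ equally. Path $e$ then carries rate $w_e\Lambda$.

Let $\pi$ send every message on the next train of period $2^L$, with one uniform random phase for the whole tree. By Eq. 3 and the delay bound used above,

$$\bar J(\pi)\le2\alpha L+\Lambda(2^L+3h)\le9\alpha L . \tag{12}$$

Now take an unsynchronized policy of finite cost rate. On each path $e$, exclude the link nearest the sink and choose a remaining link with the least transmission rate. Call this rate $\nu_e$. The preamble cost rate is at least $\alpha2^{L-1}\sum_ew_e\nu_e$.

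Put $\theta=\sqrt L\,2^{-L}$, and call $e$ *slow* if $\nu_e\le\theta$. If the slow paths have total weight less than $L/2$, the preamble cost rate is at least $\alpha L^{3/2}/4$, which suffices. Assume therefore that their total weight is at least $L/2$.

Let $Q_e$ count the messages at time $0$ that have yet to cross the chosen link of $e$. With natural logarithms, define

$$X_e=\frac{\theta Q_e}{w_e\Lambda},\qquad f_e=-\log E[\exp(-2X_e)],\qquad g_e=-2\log E[\exp(-X_e)].$$

Jensen's inequality gives $0\le f_e\le g_e\le2E[X_e]$.

Let $e'$ and $e''$ be the paths attached to $e$. The receivers of their chosen links have disjoint subtrees, so $X_{e'}$ and $X_{e''}$ are independent. Also $Q_e\ge Q_{e'}+Q_{e''}$, which means $2X_e\ge X_{e'}+X_{e''}$. Hence

$$f_e\ge(g_{e'}+g_{e''})/2 .$$

Multiply by $w_e$ and sum over the tree, using $f_e\ge0$ at rank $1$. For the path $e_0$ attached to the sink, this gives

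$$2E[X_{e_0}]\ge g_{e_0}\ge\sum_ew_e(g_e-f_e). \tag{13}$$

It remains to bound $g_e-f_e$ for a slow path. The variable $X_e$ takes values in multiples of

$$\eta=\frac{\theta}{w_e\Lambda}\le\frac{2^L}{2\alpha\sqrt L}\le\frac14 .$$

By Eq. 9, each value has probability at most $\eta$. An interval of length $1/2$ therefore has probability at most $1/2+\eta\le3/4$.

Put $V=\exp(-X_e)$. The event $|V-E[V]|\le E[V]/5$ confines $X_e$ to an interval of length $\log(3/2)<1/2$. Its complement has probability at least $1/4$, so $\operatorname{Var}V\ge E[V]^2/100$. Thus

$$g_e-f_e=\log\frac{E[V^2]}{E[V]^2}\ge\log1.01 .$$

By Eq. 13, the cost rate is at least

$$E[Q_{e_0}]=\frac\Lambda\theta E[X_{e_0}]\ge\alpha\sqrt L\cdot\frac L4\log1.01\ge\frac{\alpha L^{3/2}}{500}.$$

Comparison with Eq. 12 completes the proof. □

## 6 Conclusions

For trees of identical LPL links with Poisson polling, we have shown that the price of distributed batching is $\Theta(\log\beta/\log\log\beta)$, where $\beta$ is the smaller of the energy weight and the burstiness bound. A hybrid policy using only depth, time and one credit total per batch attains this order on every tree. With $B=2$ it has a constant long-run ratio for Poisson traffic of unknown rates. For unsynchronized stationary policies, the worst-case ratio under Poisson traffic is $\Theta(\sqrt{\log\alpha})$.

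The constants have not been optimized, and we have not evaluated the policy numerically. Open problems include the optimal ratio for bursty traffic without a common clock, the effect of letting parents wake their children, and the extension to unequal links and collisions.

## References

Ahmadian S, Chawla S, Kumar R, Purohit M, Zhang S (2026) Multi-level aggregation via dual fitting: an $O(D)$-competitive algorithm. arXiv:2608.04258

Becchetti L, Marchetti-Spaccamela A, Vitaletti A, Korteweg P, Skutella M, Stougie L (2009) Latency-constrained aggregation in sensor networks. ACM Trans Algorithms 6(1)

Bienkowski M, Böhm M, Byrka J, Chrobak M, Dürr C, Folwarczný L, Jeż Ł, Sgall J, Thang NK, Veselý P (2020) Online algorithms for multilevel aggregation. Oper Res 68(1):214–232

Brito CF, Koutsoupias E, Vaya S (2012) Competitive analysis of organization networks or multicast acknowledgment: how much to wait? Algorithmica 64(4):584–605

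Dooly DR, Goldman SA, Scott SD (2001) On-line analysis of the TCP acknowledgment delay problem. J ACM 48(2):243–273

Khanna S, Naor J, Raz D (2002) Control message aggregation in group communication protocols. In: Proceedings of ICALP 2002, pp 135–146

Mari M, Pawłowski M, Ren R, Sankowski P (2024) Online multi-level aggregation with delays and stochastic arrivals. arXiv:2404.09711

Moulin H, Shenker S (2001) Strategyproof sharing of submodular costs: budget balance versus efficiency. Econ Theory 18(3):511–533

Ning X, Cassandras CG (2010) Message batching in wireless sensor networks—a perturbation analysis approach. Discrete Event Dyn Syst 20:409–439

Pignolet YA, Schmid S, Wattenhofer R (2010) Tight bounds for delay-sensitive aggregation. Discrete Math Theor Comput Sci 12(1):38–58

Roundy R (1985) 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. Manage Sci 31(11):1416–1430
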